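\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\opt}{opt}
\DeclareMathOperator{\viol}{viol}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Top}{top}
\newcommand{\eps}{\varepsilon}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\CCC}{\mathcal{C}}
\newcommand{\SSS}{\mathcal{S}}
\newcommand{\III}{\mathcal{I}}
\newcommand{\PPP}{\mathcal{P}}
\newcommand{\IMDP}{\ensuremath{\mathrm{IM}^{\mathrm{dp}}}}
\newcommand{\iIMDP}{\ensuremath{\mathrm{iIM}^{\mathrm{dp}}}}
\newcommand{\pIMDP}{\ensuremath{\mathrm{pIM}^{\mathrm{dp}}}}

\title{From Independent Seeding to Ex-Post Demographic Parity:\\
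A Tight Rounding Theorem for Influence Maximization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Demographic parity asks an information campaign to reach the same expected fraction of each of $m$ communities. A single seed set may be unable to do so, and Becker, D'Angelo, and Ghobadi therefore proposed to draw the seeds at random. We determine how much independent randomization can be worth. In every Triggering model, an independent strategy with at most $k$ seeds in expectation can be replaced by one set of at most $k$ seeds. The expected coverage of each community changes, in either direction, by at most a constant times the total influence of the $m$ nodes that influence this community most. Measured in seeds, the error thus depends neither on $k$ nor on the size of the network, whereas sampling can err by about $\sqrt k$ seeds. Up to an arbitrarily small additional error, the set is found in randomized polynomial time. For $k\ge m^2$ the bound is tight up to the constant, already in the Independent Cascade model. No such bound holds for correlated strategies or for general submodular threshold models. Our main tool is a two-sided rounding theorem for $m$ coverage functions, or for $m$ multilinear polynomials of any degree with coefficient mass at most one per variable. The optimal error for such polynomials is $\Theta(m)$, in contrast with $\Theta(\sqrt m)$ for linear functions.
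\end{abstract}

\section{Introduction}
In influence maximization, one selects $k$ seed nodes of a social network from which a piece of information spreads at random~\cite{KKT}. When the information concerns health, credit or jobs, it matters who receives it. Becker, D'Angelo, and Ghobadi~\cite{BDG} argued that fairness should then be a constraint. They require \emph{demographic parity}: the expected fraction of reached nodes has to be the same in all of $m$ given communities.

For a fixed seed set, that is, \emph{ex-post}, this can be very restrictive. There are instances in which only the empty set is fair, and the ex-post problem admits no bi-criteria approximation unless $\mathrm{P}=\mathrm{NP}$~\cite{BDG}. The remedy proposed in~\cite{BDG} is to require parity only \emph{ex-ante}, for a random seed set. The nodes are either selected independently, or the set is drawn from an arbitrary distribution. The optima of the resulting three problems can be arbitrarily far apart.

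A campaign, however, is usually run once, and then only the set that was drawn matters. This raises the question of how much of an ex-ante guarantee can be kept ex-post. Drawing a set from an independent strategy can miss the promised coverages by the influence of about $\sqrt k$ seeds. If coverage were additive, linear programming would reduce this to at most $m$ seeds, whatever the budget. But coverage is not additive, and rounding methods for submodular functions rely on errors in one direction being harmless. Under parity, reaching too many members of a community is a violation too. Does non-additivity force an error that grows with the budget?

\subsection{Our contribution}
We show that it does not, and we find the right order of the error. Let $\tau_C$ be the sum of the $m$ largest influences that single nodes have on community $C$.

Our main result, Theorem~\ref{thm:main} in Section~\ref{sec:main}, holds in every Triggering model and for arbitrary, possibly overlapping, communities. Each independent strategy can be rounded to a set of at most $k$ seeds that preserves the coverage of every community $C$ within $O(\tau_C)$, and that preserves the total spread in the same sense. A randomized polynomial-time algorithm achieves this up to an additional error $\eps$. Consequently, every algorithm for the independent problem becomes an algorithm for the ex-post problem, with these additive losses. For example, if each node has influence $O(1/k)$ on each community, exact ex-ante parity turns into an ex-post violation of $O(m/k)$, where sampling can give $1/\sqrt k$. The theorem even disregards influence on users whom many seeds reach anyway, so that it remains informative for viral cascades. As an application, we obtain an ex-post algorithm for acyclic Linear Threshold networks that achieves, up to the same additive terms, half of the spread of the best fair distribution.

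In Section~\ref{sec:lower} we show that the result is best possible in three respects. For $k\ge m^2$, a violation of order $\max_C\tau_C$ can be unavoidable, even if half of the spread is given up. Correlated strategies cannot be rounded in this way. Finally, submodularity is not enough: in general submodular threshold models the error can be $\Omega(\sqrt k)$ seeds with two communities.

Section~\ref{sec: alg} contains the algorithm and the underlying rounding theorem for coverage functions (Theorem~\ref{thm:round}). The algorithm draws one sample and repairs it with one convex program and one linear program. To show that a repair exists, we prove a transportation inequality that controls the non-additive part of a coverage function. We then pass from one linear combination of the functions to all of them by means of Yao--Yao partitions. This last step is what keeps the error independent of the number of nodes.

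The guarantee is asymptotic: our constant is about $3\cdot10^6$, and we have not optimized it. The theorem rounds a given independent strategy; it does not find an optimal one.

\subsection{Related Work}
Demographic parity in information spread was studied by Stoica and Chaintreau~\cite{SC} and, through integer programming, by Farnadi, Babaki, and Gendreau~\cite{FBG}. Becker et al.~\cite{BDGG} introduced randomized seeding for the maximin criterion, and Tang and Yuan~\cite{TY} treat ex-ante group constraints for more general set functions. The three problems that we compare are those of~\cite{BDG}.

Pipage rounding~\cite{AS} rounds a fractional point without decreasing one coverage function. For several functions, Chekuri, Vondr\'ak, and Zenklusen~\cite{CVZ}, Udwani~\cite{Udw}, and Tsang et al.~\cite{TWRTZ} rely on concentration inequalities, as do Arora, Karger, and Karpinski~\cite{AKK} for polynomial constraints. The additive errors of these methods grow with the number of selected elements. We are not aware of an earlier two-sided bound for a prescribed fractional point that avoids this growth for general coverage functions.

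For $m$ linear functions with coefficients in $[-1,1]$, error $m$ follows from basic solutions of linear programs, as in Beck and Fiala~\cite{BF}, and the optimal error is $\Theta(\sqrt m)$ by Spencer~\cite{Spe} and Lov\'asz, Spencer, and Vesztergombi~\cite{LSV}. Closest to our work is the recent theory of non-additive discrepancy. Hollender et al.~\cite{HMMS} and Dupr\'e la Tour and Fujii~\cite{DF} show that the ground set can be split into two parts whose values differ by $O(\sqrt{m\log m})$ for each of $m$ Lipschitz functions. Their proofs are topological and non-constructive. They compare the two parts with each other, rather than one set with a prescribed point, and our lower bounds show that the latter task behaves differently. Rocha Avila, Rohwedder, and Wennmann~\cite{ARW} give a constructive two-color bound of $O(t^{3/2}\log(nt))$ for coverage functions in which each item covers at most $t$ elements in total. They solve linear programs on items that do not interact, and our last rounding step uses a similar idea. We make no sparsity assumption.

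Our transportation inequality is modeled on the convex distance inequality of Talagrand~\cite{Tal}, and it uses the sequential coupling of Marton~\cite{Mar}. Alon et al.~\cite{APPRS} used the partitions of Yao and Yao~\cite{YY} to find large sets of vectors whose inner products all have the same sign; Lemma~\ref{lem:cells} builds on this idea.

\section{Preliminaries}
\paragraph{Information Diffusion.}
Let $G$ be a directed graph on $V=[n]$. In the \emph{Triggering model}~\cite{KKT}, every node independently declares a random subset of its incoming edges live. We assume that these subsets can be sampled in polynomial time. In the \emph{Independent Cascade (IC)} model, all edges are live independently. In the \emph{Linear Threshold (LT)} model, node $v$ has at most one live incoming edge, which is $(u,v)$ with probability $b_{uv}$. Let $R(v)$ be the random set of nodes that have a live path to $v$, including $v$ itself (the reverse reachable set of~\cite{BBCL}). For a seed set $S$ and a non-empty $C\subseteq V$, put
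\[
\sigma_v(S)=\Pr[S\cap R(v)\ne\emptyset],\qquad
\sigma_C(S)=\frac1{|C|}\sum_{v\in C}\sigma_v(S),\qquad
\sigma(S)=n\,\sigma_V(S).
\]

\paragraph{Demographic Parity.}
An instance consists of $G$ with its diffusion model, a family $\CCC$ of $m\ge1$ non-empty communities, and an integer $k\ge1$. Following~\cite{BDG}, let $\SSS$ be the family of sets of size at most $k$, let $\III=\{x\in[0,1]^V:x(V)\le k\}$, and let $\PPP$ be the set of distributions over sets of expected size at most $k$. Here $x(R)=\sum_{a\in R}x_a$. We write $S\sim x$ if $S$ contains each $a$ independently with probability $x_a$. Set functions are extended to $x\in[0,1]^V$ and $p\in\PPP$ by taking expectations. The \emph{violation} of a set or strategy is
\[
\viol(\cdot)=\max_{C,D\in\CCC}|\sigma_C(\cdot)-\sigma_D(\cdot)|.
\]
The problems \IMDP, \iIMDP, and \pIMDP\ maximize $\sigma$ subject to violation zero over $\SSS$, $\III$, and $\PPP$, respectively. Their optima satisfy $\opt_\SSS\le\opt_\III\le\opt_\PPP$. Ex-post thus means that the seed set is fixed; coverage is always an expectation over the cascade.

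\paragraph{Coverage Functions.}
Let $\chi_R(S)=\one[S\cap R\neq\emptyset]$. A \emph{coverage function} is a sum $f=\sum_R w(R)\chi_R$ over non-empty sets $R\subseteq V$ with weights $w(R)\ge0$. Each $\sigma_C$ is a coverage function of total weight one, with $w(R)=|C|^{-1}\sum_{v\in C}\Pr[R(v)=R]$. We write $f(a)=\sum_{R\ni a}w(R)$ for the value of $\{a\}$, and $\Top_m(f)$ for the sum of the $m$ largest values $f(a)$ (of all of them if $n<m$). Adding or removing $a$ changes $f$ by at most $f(a)$. Every node outside the top $m$ has $f(a)\le\Top_m(f)/m$, and so
\begin{equation}\label{eq:top}
\sum_{a}f(a)z_a\le\Top_m(f)\Bigl(1+\frac{z(V)}m\Bigr)\qquad\text{for all }z\in[0,1]^V.
\end{equation}

\paragraph{Probabilistic and Geometric Tools.}
For $s,t\in[0,1]$, let $H(s,t)=(\sqrt s-\sqrt t)^2+(\sqrt{1-s}-\sqrt{1-t})^2$. Then $H\le2$, $\sqrt H$ is a metric, and $H(s,t)$ is at most the relative entropy of a Bernoulli($s$) with respect to a Bernoulli($t$) variable. Any distribution $\nu$ over subsets of $V$ can be \emph{generated sequentially} from independent uniform variables $U_1,\dots,U_n\in[0,1]$. Namely, put $a$ into $S$ if $U_a\le\pi_a$, where $\pi_a$ is the $\nu$-probability of $a\in S$ given $S\cap[a-1]$. If $\mu$ is the law of $S\sim x$, the chain rule for the relative entropy $\KL$ gives
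\begin{equation}\label{eq:chain}
\E\sum_a H(\pi_a,x_a)\le\KL(\nu\|\mu).
\end{equation}
We also use the Efron--Stein inequality~\cite[Theorem~3.1]{BLM}: if $Z$ is a function of independent variables and $Z_a$ is a function of all but the $a$-th of them, then $\Var Z\le\sum_a\E(Z-Z_a)^2$. Finally, we need the Yao--Yao theorem in the form given by Lehec.

\begin{theorem}[\cite{YY,Leh}]\label{thm:yy}
Consider a probability measure on $\RR^m$ under which every affine hyperplane is null. There are a point $z$, called the center, and $2^m$ convex cells of measure $2^{-m}$ each, such that every closed halfspace containing $z$ contains one of the cells.
\end{theorem}

\section{Ex-Post Parity from Independent Seeding}\label{sec:main}
Let $\tau_C=\Top_m(\sigma_C)$ and $\tau=\max_{C\in\CCC}\tau_C$. Our result involves a quantity that can be much smaller than $\tau_C$. Given $x\in\III$ and $\eps\in(0,1)$, call a set $R$ \emph{saturated} if $x(R)>\Lambda:=4\ln(40m/\eps)$. Delete all saturated sets from the coverage function $\sigma_C$, and let $\tau_C(x,\eps)\le\tau_C$ be the value of $\Top_m$ for the function that remains.

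\begin{theorem}\label{thm:main}
There is an absolute constant $c$ such that the following holds in every Triggering model. Given an instance, a strategy $x\in\III$, and $\eps\in(0,1)$, a randomized algorithm returns, with probability at least $1/2$, a set $S\in\SSS$ with
\[
|\sigma_C(S)-\sigma_C(x)|\le c\,\tau_C(x,\eps)+\eps\qquad\text{for all }C\in\CCC\cup\{V\}.
\]
Its running time is polynomial in the input size and $1/\eps$. In particular, some $S\in\SSS$ satisfies $|\sigma_C(S)-\sigma_C(x)|\le c\,\tau_C$ for all these $C$.
\end{theorem}

The proof is given in Section~\ref{sec: alg}. To see the effect of saturation, consider the IC model with symmetric edge probabilities, where $R(v)$ is distributed as the percolation cluster of $v$. Suppose that, with probability $1-\delta$, every cluster with more than $s$ nodes is saturated. Then $\tau_C(x,\eps)\le m(s/|C|+\delta)$, even if a single seed reaches a constant fraction of the network.

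\paragraph{Relationship between \IMDP\ and \iIMDP.}
The ratio $\opt_\SSS/\opt_\III$ can be zero~\cite[Lemma~3.3]{BDG}. The triangle inequality and Theorem~\ref{thm:main} show that this gap closes once the influence of $O(m)$ seeds is tolerated.

\begin{corollary}\label{cor:parity}
In every Triggering model there is a set $S\in\SSS$ with
\[
\viol(S)\le2c\tau\qquad\text{and}\qquad\sigma(S)\ge\opt_\III-c\Top_m(\sigma).
\]
Moreover, given any $x\in\III$, the algorithm of Theorem~\ref{thm:main} returns, with probability at least $1/2$, a set $S\in\SSS$ with $\viol(S)\le\viol(x)+2c\tau+2\eps$ and $\sigma(S)\ge\sigma(x)-c\Top_m(\sigma)-\eps n$.
\end{corollary}

\paragraph{An Application.}
We describe one setting in which a good independent strategy is easy to find, so that rounding yields a complete algorithm.

\begin{corollary}\label{cor:lt}
In the LT model on an acyclic graph, a randomized algorithm running in time polynomial in the input size and $1/\eps$ returns, with probability at least $1/2$, a set $S\in\SSS$ with $\viol(S)\le2c\tau+2\eps$ and $\sigma(S)\ge\frac12\opt_\PPP-c\Top_m(\sigma)-\eps n$.
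\end{corollary}
\begin{proof}
For $h\in\RR^V$, let $(Bh)_v=\sum_ub_{uv}h_u$. By acyclicity, whether an in-neighbor of $v$ is reached depends neither on the live edge of $v$ nor on whether $v$ is a seed. Hence $h_v=\sigma_v(S)$ satisfies $0\le h_v-(Bh)_v\le\one[v\in S]$. Consider the linear program that maximizes $\sum_vh_v$ over $h\in[0,1]^V$ subject to $h\ge Bh$, $\sum_v(h-Bh)_v\le k$, and equality of the averages of $h$ over all communities. By averaging over $S\sim p$, its value is at least $\opt_\PPP$.

For an optimal $h$, put $x_v=(h-Bh)_v/(2-(Bh)_v)$. Then $0\le x_v\le(h-Bh)_v$, and so $x\in\III$. Since $\sigma_v(x)=x_v+(1-x_v)\sum_ub_{uv}\sigma_u(x)$, induction along a topological order gives $\sigma_v(x)=h_v/2$. Thus $\viol(x)=0$ and $\sigma(x)\ge\opt_\PPP/2$, and Corollary~\ref{cor:parity} applies.
\end{proof}

\section{Lower Bounds}\label{sec:lower}
All instances in this section consist of \emph{sources}, which have no incoming edges, and disjoint communities of $N$ \emph{followers} each, which have no outgoing edges. We take $N$ large. The followers contained in a set $S\in\SSS$ then add at most $k/N$ to the coverage of any community.

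\subsection{Tightness of the Bound}
\begin{theorem}\label{thm:lower}
For all $m\ge4$ and $k\ge16$ there is an instance in the IC model with $m$ communities and $\sigma_C(a)\le2/k$ for all $a\in V$, $C\in\CCC$, in which every $S\in\SSS$ with $\sigma(S)\ge\opt_\III/2$ has
\[
\viol(S)\ge\frac{\min\{m,\sqrt k\}}{4000\,k}.
\]
For $k\ge m^2$, this is at least $\tau/8000$.
\end{theorem}
\begin{proof}
Let $r$ be the largest power of two with $r\le\min\{m-2,\sqrt k\}$, and let $t=\lfloor k/r\rfloor$. Then $r\ge2$, $r\ge\min\{m,\sqrt k\}/4$, $t\ge\max\{r,4\}$, and $k/2\le rt\le k$. There are $r$ blocks of $2t$ sources each. Let $N\ge1000kt$ be a multiple of $2rt$. Take an $r\times r$ Hadamard matrix that has the all-ones vector $\one$ as a row. Put $p_\ell=2(1-2^{-1/\ell})$, so that $(1-p_\ell/2)^\ell=1/2$. The communities are as follows.
\begin{itemize}
\item For each row $h$ there is a community $C_h$. Each of its followers has one incoming edge, of probability $1$. These edges come in equal numbers from the sources of the blocks $i$ with $h_i=1$.
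\item Community $A$ is split evenly among the blocks. Each follower has an edge of probability $p_{2t}$ from every source of its block.
\item In community $D$, each follower has an edge of probability $p_{2rt}$ from every source.
\end{itemize}
Further copies of $C_\one$ bring the number of communities to $m$. Since $p_\ell\le2\ln2/\ell$, all single-node influences are at most $1/(rt)\le2/k$. The strategy that selects every source with probability $1/2$ lies in $\III$ and gives each community coverage $1/2$. Hence $\opt_\III\ge mN/2$.

Consider a set of sources with $s_i$ nodes in block $i$. Write $\hat s_h=\frac1r\sum_ih_is_i$ and $\bar s=\hat s_\one\le2t$. We claim that
\begin{equation}\label{eq:claim}
\text{if }\bar s\ge t/4,\text{ then the violation $\delta$ of this set exceeds }1/(500t).
\end{equation}
The coverage of $C_\one$ is $\bar s/(2t)$, and that of $C_h$ is $(\bar s+\hat s_h)/(2t)$ for $h\ne\one$. By Parseval's identity,
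\[
\frac1r\sum_i(s_i-\bar s)^2=\sum_{h\ne\one}\hat s_h^2\le4rt^2\delta^2.
\]
The coverages of $A$ and $D$ are $1-\frac1r\sum_ie^{-\alpha s_i}$ and $1-e^{-r\alpha'\bar s}$, where $\alpha=-\ln(1-p_{2t})$ and $\alpha'=-\ln(1-p_{2rt})$. With $u=\ln2/(2t)<0.09$ and $g(y)=-\ln(1-(e^y-1)^2)$, we have $\alpha=2u+g(u)$ and $r\alpha'=2u+rg(u/r)$. For $0\le y\le0.09$ it holds that $y^2\le g(y)\le1.2y^2$. Therefore $\alpha\le2.2u$ and $\alpha-r\alpha'\ge0.4u^2$, which gives
\[
e^{-r\alpha'\bar s}-e^{-\alpha\bar s}\ge e^{-\alpha\bar s}(\alpha-r\alpha')\bar s\ge2^{-2.2}\cdot0.4u^2\cdot\frac t4\ge\frac1{400t}.
\]
By Taylor's theorem, $\frac1r\sum_ie^{-\alpha s_i}\le e^{-\alpha\bar s}+\frac{\alpha^2}2\cdot4rt^2\delta^2\le e^{-\alpha\bar s}+2r\delta^2$. Comparing $A$ with $D$ thus shows $\delta+2r\delta^2\ge1/(400t)$. As $r\le t$, this proves~\eqref{eq:claim}.

Now suppose that $S\in\SSS$ has $\sigma(S)\ge mN/4$ and $\viol(S)<1/(1000t)$. There are at most $2k$ sources, so some community has coverage at least $1/4-k/N$. The sources in $S$ therefore give $C_\one$ coverage at least $1/4-2k/N-\viol(S)\ge1/8$, that is, $\bar s\ge t/4$. Their violation is at most $\viol(S)+k/N<1/(500t)$, contradicting~\eqref{eq:claim}. Finally, $1/(1000t)\ge r/(1000k)$ and $\tau\le2m/k$.
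\end{proof}

\subsection{Correlated Strategies and General Threshold Models}
In the \emph{general threshold model}~\cite{KKT}, a node becomes active once a given monotone function of its active in-neighbors reaches a uniformly random threshold. The model is called submodular if all these functions are.

\begin{lemma}\label{lem:limits}
For every $k$ there are instances with two communities and $\sigma_C(a)\le1/k$ for all $a\in V$, $C\in\CCC$, such that
\begin{enumerate}
\item[(i)] in the IC model, every $S\in\SSS$ with $\sigma(S)\ge\opt_\PPP/2$ has $\viol(S)\ge1/20$;
\item[(ii)] in a submodular threshold model, every $S\in\SSS$ with $\sigma(S)\ge\opt_\III/2$ has $\viol(S)\ge1/(30\sqrt k)$.
\end{enumerate}
\end{lemma}
\begin{proof}
We use $2k$ sources. Seeding $s$ of them gives the communities coverages $g_1(s)$ and $g_2(s)$. Terms $o(1)$ refer to $N\to\infty$.

For (i), each follower in the first community has one incoming edge of probability $3/4$, and these edges are spread evenly over the sources. Each follower in the second has an edge of probability $1-2^{-1/k}$ from every source. Then $g_1(s)=3s/(8k)$ and $g_2(s)=1-2^{-s/k}$. Selecting all sources with probability $1/2$, and none otherwise, gives both communities coverage $3/8$. A set with half of the optimal spread thus has $g_1+g_2\ge3/8-o(1)$. For $s\le k$, concavity gives $g_2\ge s/(2k)=\frac43g_1$, and so $g_2-g_1\ge(g_1+g_2)/7\ge3/56-o(1)$.

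For (ii), all followers see all sources, with the concave activation functions $g_1(s)=s/(2k)$ and $g_2(s)=\lambda\min\{s,k\}/(2k)$. Here $\lambda=k/\E\min\{X,k\}$ for $X\sim\mathrm{Bin}(2k,1/2)$. Since
\[
\frac k2\le\E\min\{X,k\}=k-\frac k2\binom{2k}k4^{-k}\le k-\frac{\sqrt k}4,
\]
we have $1+1/(4\sqrt k)\le\lambda\le2$. Selecting the sources independently with probability $1/2$ gives both communities coverage $1/2$. A set in $\SSS$ with half of the optimal spread has $g_2=\lambda g_1$ and $g_1\ge1/6-o(1)$. Hence $g_2-g_1\ge1/(24\sqrt k)-o(1)$.
\end{proof}

\section{The Rounding Algorithm}\label{sec: alg}
We derive Theorem~\ref{thm:main} from the following statement, in which $c_0=5\cdot10^5$.

\begin{theorem}\label{thm:round}
Let $f_1,\dots,f_m$ be coverage functions on $V$, and let $x\in[0,1]^V$. There is a random set $\hat S$ such that, with probability at least $7/10$,
\[
|f_j(\hat S)-f_j(x)|\le c_0\Top_m(f_j)\qquad\text{for all }j\in[m].
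\]
In addition, $\Pr[\hat S\cap R=\emptyset]\le e^{-x(R)/2}$ for every $R\subseteq V$. If $x$ is rational and the functions are given as lists of sets with rational weights, then $\hat S$ can be sampled in polynomial time.
\end{theorem}

\begin{corollary}\label{cor:poly}
Let $F_j(y)=\sum_R\beta_{j,R}\prod_{a\in R}y_a$, $j\in[m]$, be multilinear polynomials with $\sum_{R\ni a}|\beta_{j,R}|\le1$ for all $j$ and $a$. For every $y\in[0,1]^n$ there is $\hat y\in\{0,1\}^n$ with $\max_j|F_j(\hat y)-F_j(y)|\le4c_0m$. For $m\ge4$, this bound cannot be replaced by $m/8000$.
\end{corollary}
\begin{proof}
With $x=1-y$ we have $\prod_{a\in R}y_a=1-\chi_R(x)$. Apply Theorem~\ref{thm:round} to the $2m$ coverage functions formed by the positive and the negative coefficients. For the lower bound, take the functions $\frac k2\sigma_C$ on the sources of Theorem~\ref{thm:lower}, with $k=m^2$ and $x=1/2$. An error of at most $m/8000\le k/(2000t)$ would put all coverages within $1/(1000t)$ of $1/2$, contradicting~\eqref{eq:claim}.
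\end{proof}

We call $f$ \emph{normalized} if $\Top_m(f)\le m$. After scaling, it suffices to prove Theorem~\ref{thm:round} for normalized functions and error $c_0m$. Throughout, $\mu$ denotes the law of $S\sim x$.

\subsection{Linearizing Coverage Functions}
We will repair a sample $S$ by flipping a set $T$ of nodes, which produces the symmetric difference $S\triangle T$. Let $\Delta_af(S)=f(S\triangle\{a\})-f(S)$. For $q\in[0,1]^V$, let $\ell_f(S,q)=\sum_aq_a\Delta_af(S)$ be the linear prediction of the effect of flipping each $a$ with probability $q_a$. To measure the interaction of flips inside a set $R$, define
\[
I_R(S,T)=\one[S\cap R\subseteq T]\cdot(|T\cap R|-1)_+,\qquad
J_R(S,T)=\begin{cases}I_R(S,T)&\text{if }S\cap R=\emptyset,\\ \min\{1,I_R(S,T)\}&\text{otherwise.}\end{cases}
\]
Both are non-decreasing in $T$, and $J_R\le I_R$.

\begin{lemma}\label{lem:lin}
For $f=\sum_Rw(R)\chi_R$, we have $\bigl|f(S\triangle T)-f(S)-\sum_{a\in T}\Delta_af(S)\bigr|\le\sum_Rw(R)J_R(S,T)$.
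\end{lemma}
\begin{proof}
It suffices to consider $f=\chi_R$. If $S\cap R=\emptyset$, the left side equals $(|T\cap R|-1)_+$. If $S\cap R=\{s\}$, it equals $\one[s\in T,\ |T\cap R|\ge2]$. If $|S\cap R|\ge2$, all $\Delta_a$ vanish, and it equals $\one[T\cap R=S\cap R]$.
\end{proof}

Next we introduce a convex upper bound on the expected interaction. Let $\psi(u)=u^2/2$ for $0\le u\le1$ and $\psi(u)=u-1/2$ for $u\ge1$. This function is convex and increasing, with $\psi'(u)=\min\{u,1\}$, and it satisfies
\begin{equation}\label{eq:psi}
\psi'(u)^2\le u\psi'(u)\le2\psi(u),\qquad
\psi(u+v)\le\psi(u)+\psi'(u)v+\frac{v^2}2,\qquad
\psi(2u)\le4\psi(u).
\end{equation}
List $R$ in increasing order and cut the list after each element of $S\cap R$. This yields \emph{blocks} $B_0,\dots,B_r$, where $r=|S\cap R|$ and the last block may be empty. For $z\in[0,1]^V$, put
\[
\Psi_R(S,z)=\sum_{i=0}^r\psi(z(B_i)),\qquad\Psi_f(S,z)=\sum_Rw(R)\Psi_R(S,z).
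\]
These functions are convex and non-decreasing in $z$. For two sets $T,T'$, let
\[
N_R(S,T,T')=\one[S\cap R\subseteq T]\cdot\bigl|\{b\in T'\cap R:T\cap R\cap[b-1]\ne\emptyset\}\bigr|.
\]
Note that $I_R(S,T)=N_R(S,T,T)$.

\begin{lemma}\label{lem:inter}
Fix $S$, $R$, and $z$. Let $T,T'$ be random sets with $\Pr[a\in T]\le z_a$ and $\Pr[a\in T']\le z_a$ for all $a$. Suppose that, for every $b$, the event $b\in T'$ is independent of $T\cap[b-1]$. Then $\E N_R(S,T,T')\le4\Psi_R(S,z)$.
\end{lemma}
\begin{proof}
Let $u_i=z(B_i)$. An element $b\in B_0$ is counted only if $b\in T'$ and $T$ contains a smaller element of $B_0$. For $i\ge1$, an element $b\in B_i$ is counted only if $b\in T'$ and $T$ contains the last element of $B_{i-1}$, which belongs to $S\cap R$. By independence,
\[
\E N_R(S,T,T')\le\psi'(u_0)u_0+\sum_{i=1}^r\psi'(u_{i-1})u_i.
\]
By monotonicity, $\psi'(u)v\le u\psi'(u)+v\psi'(v)$. So the right side is at most $2\sum_iu_i\psi'(u_i)\le4\Psi_R(S,z)$.
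\end{proof}

\paragraph{The Algorithm.}
For normalized $f_1,\dots,f_m$, define the convex function of $q$
\[
\Phi(S,q)=\max_{j\in[m]}\Bigl(\bigl|f_j(S)+\ell_{f_j}(S,q)-f_j(x)\bigr|+\Psi_{f_j}(S,q)\Bigr),
\]
and let $\Phi(S)$ be its minimum over $q\in[0,1/4]^V$. The algorithm has four steps.
\begin{enumerate}
\item Sample $S\sim x$, and let $v_a=(\Delta_af_j(S))_{j\in[m]}\in\RR^m$ for $a\in V$.
\item Compute $q\in[0,1/4]^V$ with $\Phi(S,q)\le\Phi(S)+1$.
\item Sample a \emph{pool} $P\sim2q$. Compute a minimizer $y\in[0,1]^P$ of $\|\sum_{a\in P}y_av_a-\sum_{a\in V}q_av_a\|_\infty$ that has at most $m$ fractional coordinates.
\item Return $\hat S=S\triangle T$, where $T=\{a\in P:y_a=1\}$.
\end{enumerate}
Step~2 minimizes an explicit piecewise quadratic convex function over a box, which the ellipsoid method does in polynomial time. In Step~3 we solve a linear program and then move to a vertex of the polytope of all $y\in[0,1]^P$ with the same value of $\sum_ay_av_a$. This polytope is defined by $m$ equations, so the vertex has at most $m$ fractional coordinates.

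\subsection{A Transportation Inequality}
The next lemma says that two distributions of small relative entropy are connected by flips that act almost linearly on every normalized coverage function.

\begin{lemma}\label{lem:transport}
Let $\nu,\nu'$ be distributions over subsets of $V$ with $K:=\KL(\nu\|\mu)+\KL(\nu'\|\mu)<\infty$. There are a coupling $(S,S')$ of $\nu$ and $\nu'$ and a map $S\mapsto q(S)\in[0,1/4]^V$ such that, for every normalized coverage function $f$, the quantity
\[
\Gamma_f(S)=\bigl|\E[f(S')\mid S]-f(S)-\ell_f(S,q(S))\bigr|+\Psi_f(S,q(S))
\]
satisfies $\E\Gamma_f(S)\le900(K+4m)$.
\end{lemma}
\begin{proof}
Generate $S\sim\nu$, $S'\sim\nu'$, and $M\sim\mu$ sequentially from the same variables $U_1,\dots,U_n$, with conditional probabilities $\pi_a$, $\pi'_a$, and $x_a$. Let $\eta_a=H(\pi_a,x_a)+H(\pi'_a,x_a)\le4$. By~\eqref{eq:chain} we have $\E\sum_a\eta_a\le K$. Applying~\eqref{eq:top} to $\eta/4$ gives
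\begin{equation}\label{eq:eta}
\sum_Rw(R)h_R=\sum_af(a)\E\eta_a\le K+4m,\qquad\text{where }h_R:=\sum_{a\in R}\E\eta_a.
\end{equation}
Put $T=S\triangle S'$, $T_1=S\triangle M$, $T_2=S'\triangle M$, and $D=T_1\cup T_2\supseteq T$. Define $z_a=\Pr[a\in D\mid S]$.

The event that $S$ equals a given set is a box in the cube of the $U_a$. Hence, given $S$, the $U_a$ remain independent, and the law of $U_a$ depends only on $S\cap[a]$. As the event $a\in D$ depends only on $U_1,\dots,U_a$, the variable $z_a$ is a function of $S\cap[a]$.

\emph{One coordinate.} Let $l_a$ and $u_a$ be the minimum and the maximum of $\pi_a,\pi'_a,x_a$. Then $a\in D$ if and only if $l_a<U_a\le u_a$. Any two of the three numbers have $H$-value at most $2\eta_a$. Factoring differences of squares, we obtain
\[
\pi_a-l_a\le2\sqrt{2\eta_a\pi_a},\qquad
u_a-\pi_a\le2\sqrt{2\eta_a\pi_a}+2\eta_a,\qquad
u_a-\pi_a\le2\sqrt{2\eta_a(1-\pi_a)}.
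\]
The first two bounds give
\begin{equation}\label{eq:first}
\Pr[a\in D\mid U_1,\dots,U_{a-1}]=u_a-l_a\le6\sqrt{\eta_a\pi_a}+2\eta_a.
\end{equation}
Now condition on $U_1,\dots,U_{a-1}$ and on whether $a\in S$; this information determines $S\cap[a]$. Jensen's inequality and the first and third bounds give
\begin{equation}\label{eq:second}
\E z_a^2\le\E\Bigl[\frac{(\pi_a-l_a)^2}{\pi_a}+\frac{(u_a-\pi_a)^2}{1-\pi_a}\Bigr]\le16\E\eta_a,
\end{equation}
where terms with denominator zero are omitted.

\emph{One set $R$.} We now bound $\Psi:=\Psi_R(S,z)$, by an argument in the style of Hardy's inequality. For $a\in R$, let $A_a$ be the sum of $z_b$ over the elements $b<a$ in the block of $a$, and let $g_a=\psi'(A_a)\le1$. Both are functions of $S\cap[a-1]$. Telescoping within each block and using~\eqref{eq:psi}, we get $\Psi\le\sum_{a\in R}(g_az_a+z_a^2/2)$. Every block contains at most one element of $S$, and so
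\[
\sum_{a\in R}\E[g_a^2\pi_a]=\E\sum_{a\in S\cap R}g_a^2\le2\E\sum_{a\in S\cap R}\psi(A_a)\le2\E\Psi.
\]
Furthermore, $\E[g_az_a]=\E[g_a\one[a\in D]]=\E[g_a(u_a-l_a)]$. By~\eqref{eq:first}, \eqref{eq:second}, and the Cauchy--Schwarz inequality,
\[
\E\Psi\le6\sqrt{2h_R\E\Psi}+2h_R+8h_R\le\tfrac12\E\Psi+46h_R.
\]
Thus
\begin{equation}\label{eq:hardy}
\E\Psi_R(S,z)\le92h_R.
\end{equation}

\emph{Interactions.} The conditions $S\cap R\subseteq T$ and $S'\cap R\subseteq T$ are equivalent, since both say that $S\cap S'\cap R=\emptyset$. As $T\subseteq T_1\cup T_2$,
\[
I_R(S,T)\le N_R(S,T,T_1)+N_R(S',T,T_2).
\]
Given $S$, the event $b\in T_1$ depends only on $U_b$, while $T\cap[b-1]$ depends only on $U_1,\dots,U_{b-1}$. So Lemma~\ref{lem:inter} applies conditionally on $S$, and with~\eqref{eq:hardy} it yields $\E N_R(S,T,T_1)\le368h_R$. The construction is symmetric in $S$ and $S'$, so the same bound holds for the second term. Hence $\E I_R(S,T)\le736h_R$.

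\emph{The map $q$.} Let $q^*_a=\Pr[a\in T\mid S]\le z_a$, and let $q_a=q^*_a\one[q^*_a\le1/4]$. By Lemma~\ref{lem:lin},
\[
\bigl|\E[f(S')\mid S]-f(S)-\ell_f(S,q^*)\bigr|\le\sum_Rw(R)\E[I_R(S,T)\mid S].
\]
Since $0\le q^*_a-q_a\le4z_a^2$, replacing $q^*$ by $q$ changes $\ell_f$ by at most $4\sum_af(a)z_a^2$. Also $\Psi_f(S,q)\le\Psi_f(S,z)$. Combining these bounds with~\eqref{eq:second} and~\eqref{eq:hardy} gives $\E\Gamma_f(S)\le(736+64+92)\sum_Rw(R)h_R$, and~\eqref{eq:eta} completes the proof.
\end{proof}

\subsection{From One Direction to All Directions}
If a sample cannot be repaired, duality provides a direction $\theta\in\RR^m$ that certifies this. We would like to transport such samples to sets that lie far enough in direction $\theta$. The difficulty is that $\theta$ depends on the sample, and the size of a sufficiently fine net of directions would depend on $n$. The following lemma shows that $2^{O(m)}$ targets always suffice.

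\begin{lemma}\label{lem:cells}
Let $\rho$ be a distribution on a finite set $\Omega$, and let $Y\colon\Omega\to\RR^m$ have mean zero under $\rho$. There are at most $(m+2)2^m$ distributions $\nu_i$ on $\Omega$, each with $K_i:=\KL(\nu_i\|\rho)<\infty$, with the following property. For all $\lambda\ge0$ and $\theta\in\RR^m$ with $\|\theta\|_1\le1$, there is an index $i$ such that
\[
\theta\cdot Y(X)\ge\lambda(K_i-m-2)-1\qquad\text{for every $X$ in the support of }\nu_i.
\]
\end{lemma}
\begin{proof}
Let $X\sim\rho$ and $Z=Y(X)+\xi$, where $\xi$ is independent of $X$ and uniform on $[-1,1]^m$. Then $Z$ is bounded, has mean zero, and has a density. For each Borel set $E$ with $\Pr[Z\in E]>0$, apply Theorem~\ref{thm:yy} to the law of $Z$ given $Z\in E$, and call the center $z_E$. Let $\mathcal K\subseteq\RR^{m+1}$ be the convex hull of all points $(z_E,t)$ with $t\ge\ln(1/\Pr[Z\in E])$.

We claim that $(0,2)\in\mathcal K$. Otherwise there is $(\theta,\lambda)\ne0$ with $\theta\cdot z-\lambda t\le-2\lambda$ on $\mathcal K$. As $t$ is unbounded above, $\lambda\ge0$. Taking $E=\RR^m$ and $t=0$ shows that $\theta\neq0$, so $\theta\cdot Z$ has no atoms. For $s\in(0,1)$, choose $Q(s)$ such that $E_s=\{y:\theta\cdot y\ge Q(s)\}$ has probability $s$. The halfspace $\{y:\theta\cdot y\le\theta\cdot z_{E_s}\}$ contains a cell, which has positive conditional probability, and so it meets $E_s$. Therefore
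\[
Q(s)\le\theta\cdot z_{E_s}\le\lambda(\ln(1/s)-2).
\]
Integrating over $s$ gives $0=\E[\theta\cdot Z]\le-\lambda$. Hence $\lambda=0$ and $\theta\cdot Z\le0$ almost surely. This is impossible for a variable with mean zero and no atoms, and the claim follows.

By Carath\'eodory's theorem, $(0,2)$ is a convex combination of at most $m+2$ points $(z_E,t)$ as above. For each of these sets $E$ and each of its $2^m$ cells $A$, let $\nu_i$ be the law of $X$ given $Z\in A\cap E$. Its density with respect to $\rho$ is at most $2^m/\Pr[Z\in E]$, so $K_i\le t+m$. Given $\theta$ and $\lambda\ge0$, one of the chosen points satisfies $\theta\cdot z_E\ge\lambda(t-2)$, since the convex combination satisfies this with equality. On one of its cells we have $\theta\cdot Z\ge\theta\cdot z_E\ge\lambda(K_i-m-2)$. It remains to note that $|\theta\cdot\xi|\le1$.
\end{proof}

\subsection{Analysis of the Algorithm}
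We show in turn that the convex program has a small value, that the pool is rich enough to realize its solution, and that the nodes in the pool hardly interact.

\begin{lemma}\label{lem:repair}
With probability at least $9/10$, the sample $S\sim x$ satisfies $\Phi(S)\le25201m$.
\end{lemma}
\begin{proof}
Let $Y(S)=(f_j(S)-f_j(x))_j$ and $\ell(S,q)=(\ell_{f_j}(S,q))_j$. We can write $\Phi(S,q)$ as the maximum of
\begin{equation}\label{eq:dual}
\sum_j\omega_j\Psi_{f_j}(S,q)-\theta\cdot(Y(S)+\ell(S,q))
\end{equation}
over all $(\theta,\omega)$ with $|\theta_j|\le\omega_j$ and $\sum_j\omega_j=1$. This expression is linear in $(\theta,\omega)$ and convex in $q$. By the minimax theorem, there is a pair $(\theta(S),\omega(S))$ for which~\eqref{eq:dual} is at least $\Phi(S)$ for every $q\in[0,1/4]^V$.

Apply Lemma~\ref{lem:cells} to $\mu$ and $Y$. Label each $S$ with the index $i$ that it provides for $\theta(S)$ and $\lambda=1800$, and with the vector $\bar\omega$ given by $\bar\omega_j=\lceil m\omega_j(S)\rceil/m$. Since $\sum_j\bar\omega_j\le2$, there are at most $\binom{3m}m\le8^m$ such vectors. So there are at most $(m+2)16^m$ labels.

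Suppose that $\Phi(S)>25201m$ with probability more than $1/10$. Then a family of such sets with a common label $(i,\bar\omega)$ has probability at least $1/(10(m+2)16^m)\ge e^{-7m}$. Let $\nu$ be $\mu$ conditioned on this family, so that $\KL(\nu\|\mu)\le7m$. Apply Lemma~\ref{lem:transport} to $\nu$ and $\nu_i$, and evaluate~\eqref{eq:dual} at $q(S)$. For every $S$ in the family,
\[
\Phi(S)\le\sum_j\bar\omega_j\Gamma_{f_j}(S)-\theta(S)\cdot\E[Y(S')\mid S]
\le\sum_j\bar\omega_j\Gamma_{f_j}(S)-1800(K_i-m-2)+1.
\]
The second inequality holds because $S'$ lies in the support of $\nu_i$ and $S$ has label $i$. Taking expectations,
\[
\E_\nu\Phi(S)\le1800(7m+K_i+4m)-1800(K_i-m-2)+1\le25201m,
\]
a contradiction.
\end{proof}

\begin{lemma}\label{lem:pool}
For any $S$ and $q\in[0,1/4]^V$, the minimum in Step~3 is at most $24m$ with probability at least $9/10$.
\end{lemma}
\begin{proof}
Call the minimum $d(P)$. By linear programming duality, there is $\theta=\theta(P)$ with $\|\theta\|_1\le1$ and
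\[
d(P)=\theta\cdot\sum_aq_av_a-\sum_{a\in P}(\theta\cdot v_a)_+.
\]
Let $Y(X)=\sum_{a\in X}v_a-\sum_aq_av_a$, which has mean zero for $X\sim q$. For every set $X$, inequality~\eqref{eq:top} gives
\begin{equation}\label{eq:pool}
d(P)\le-\theta\cdot Y(X)+\sum_{a\in X\setminus P}|\theta\cdot v_a|\le-\theta\cdot Y(X)+|X\setminus P|+m.
\end{equation}
Apply Lemma~\ref{lem:cells} to the law of $X\sim q$, and label $P$ with the index provided for $\theta(P)$ and $\lambda=4$. If the statement fails, a family of pools with $d(P)>24m$ and a common label $i$ has probability at least $1/(10(m+2)2^m)\ge e^{-5m}$. Generate $P$ conditioned on this family and $X\sim\nu_i$ sequentially from the same uniform variables, with conditional probabilities $\pi_a$ and $\pi'_a$. Put $\alpha=|\sqrt{\pi'_a}-\sqrt{q_a}|$ and $\beta=|\sqrt{\pi_a}-\sqrt{2q_a}|$. Then
\[
\pi'_a\le(\sqrt{q_a}+\alpha)^2\le\tfrac43q_a+4\alpha^2,\qquad
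2q_a\le(\sqrt{\pi_a}+\beta)^2\le\tfrac32\pi_a+3\beta^2.
\]
Hence $(\pi'_a-\pi_a)_+\le4H(\pi'_a,q_a)+2H(\pi_a,2q_a)$, and~\eqref{eq:chain} yields $\E|X\setminus P|\le4K_i+10m$. By~\eqref{eq:pool},
\[
\E d(P)\le-4(K_i-m-2)+1+4K_i+11m\le24m,
\]
a contradiction.
\end{proof}

\begin{lemma}\label{lem:quiet}
Let $W\ge320m$, and suppose that $\Psi_{f_j}(S,q)\le W$ for all $j$. Let $w_j$ be the weights of $f_j$. With probability at least $9/10$, the pool satisfies $\sum_Rw_j(R)J_R(S,P)\le17W+m$ for all $j$.
\end{lemma}
\begin{proof}
Fix $j$ and put $F(T)=\sum_Rw_j(R)J_R(S,T)$. Removing a node $a$ from $T$ decreases $J_R(S,T)$ by at most one. It leaves it unchanged unless $a\in T\cap R$ and $I_R(S,T)\ge1$, and in that case $|T\cap R|\le2I_R(S,T)$. Therefore
\[
0\le F(T)-F(T\setminus\{a\})\le f_j(a),\qquad
\sum_a\bigl(F(T)-F(T\setminus\{a\})\bigr)\le2\sum_Rw_j(R)I_R(S,T).
\]
Obtain $P'$ from $P$ by discarding those nodes that are among the $m$ nodes of $V$ with largest $f_j(a)$. Then $F(P)\le F(P')+m$, and $f_j(a)\le1$ for all $a\in P'$. By Lemma~\ref{lem:inter} and~\eqref{eq:psi},
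\[
\E F(P')\le\E\sum_Rw_j(R)I_R(S,P')\le4\Psi_{f_j}(S,2q)\le16W.
\]
The differences $F(P')-F(P'\setminus\{a\})$ lie in $[0,1]$, so the Efron--Stein inequality gives $\Var F(P')\le32W$. By Chebyshev's inequality, $\Pr[F(P')>17W]\le32/W\le1/(10m)$. A union bound over $j$ concludes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:round}]
Let $W=26000m$. With probability at least $7/10$, we have $\Phi(S,q)\le W$ by Lemma~\ref{lem:repair}, and the events of Lemmas~\ref{lem:pool} and~\ref{lem:quiet} occur. Dropping the at most $m$ fractional coordinates of $y$ changes each coordinate of $\sum_ay_av_a$ by at most $m$. Thus $|\sum_{a\in T}\Delta_af_j(S)-\ell_{f_j}(S,q)|\le25m$ for all $j$. Since $T\subseteq P$ and $J_R$ is monotone, Lemma~\ref{lem:lin} gives
\[
|f_j(\hat S)-f_j(x)|\le(17W+m)+25m+W\le c_0m.
\]
Finally, $\hat S\supseteq S\setminus P$, and given $S$ the nodes enter $P$ independently with probability at most $1/2$. Hence $\Pr[\hat S\cap R=\emptyset]\le\E2^{-|S\cap R|}=\prod_{a\in R}(1-x_a/2)\le e^{-x(R)/2}$.
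\end{proof}

\subsection{Sampling Cascades and Meeting the Budget}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $c=3(2c_0+1)$ and $\eps'=\eps/(2cm+4)$. Sample $O(n/\eps'^2)$ independent outcomes of the live edges. By Hoeffding's inequality and a union bound, with probability at least $9/10$ the following events all have empirical frequencies within $\eps'$ of their probabilities: the events $S\cap R(v)\ne\emptyset$ for all $v$ and $S$, and the events ``$a\in R(v)$ and $R(v)$ is not saturated'' for all $v$ and $a$. Assume that this is the case.

For $C\in\CCC\cup\{V\}$, write the empirical version of $\sigma_C$ as $f_C+g_C$, where $g_C$ consists of the saturated sets. Both are explicit coverage functions of polynomial size. Let $m'=m+2\le3m$ and $\kappa=c_0m'$. Then
\[
t_C:=\Top_{m'}(f_C)\le3\tau_C(x,\eps)+3m\eps'.
\]
We construct a random set $S$ that misses each saturated set with probability at most $e^{-\Lambda/4}$ and that satisfies, with probability at least $7/10$,
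\begin{equation}\label{eq:goal}
|S|\le k\qquad\text{and}\qquad|f_C(S)-f_C(x)|\le(2c_0+1)t_C\quad\text{for all }C.
\end{equation}

If $k\ge2\kappa$, let $x'=(1-\kappa/k)x\ge x/2$. Then $x'(V)\le k-\kappa$, and by~\eqref{eq:top},
\[
0\le f_C(x)-f_C(x')\le\sum_af_C(a)(x_a-x'_a)\le(c_0+1)t_C.
\]
Apply Theorem~\ref{thm:round} to $x'$ and to $m'$ functions, namely the $f_C$ and the coverage function $S\mapsto|S|$. The size of $S$ then exceeds $x'(V)$ by at most $\kappa$, and both requirements follow.

If $k<2\kappa$, make $k$ independent draws, each of which selects node $a$ with probability $x_a/k$ and no node with the remaining probability. A set $R$ is missed with probability at most $e^{-x(R)}$. By~\eqref{eq:top}, both $f_C(S)$ and $f_C(x)$ lie in $[0,(2c_0+1)t_C]$, so~\eqref{eq:goal} holds.

In both cases, the expected weight of the sets of $g_C$ that $S$ misses is at most $e^{-\Lambda/4}=\eps/(40m)$. By Markov's inequality, with probability at least $9/10$ this weight is at most $\eps/2$ for all of the at most $m+1$ sets $C$. Under $x$ the expected missed weight is at most $e^{-\Lambda}\le\eps/2$, and so $|g_C(S)-g_C(x)|\le\eps/2$. Altogether, with probability at least $1/2$,
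\[
|\sigma_C(S)-\sigma_C(x)|\le(2c_0+1)t_C+\frac\eps2+2\eps'\le c\,\tau_C(x,\eps)+\eps.
\]
The last statement of the theorem follows by letting $\eps\to0$, as $\SSS$ is finite.
\end{proof}

\section{Conclusion}
We have compared ex-post demographic parity with its ex-ante relaxations. In the Triggering model, whatever an independent strategy achieves can be achieved by one seed set, up to the influence of $O(m)$ seeds, and for $k\ge m^2$ this order is optimal. Correlation between the seeds, on the other hand, can be worth a constant fraction of the coverage even when no node is influential. Up to the stated tolerance, designing ex-post algorithms therefore reduces to the continuous problem \iIMDP.

Two questions remain. For $k<m^2$, our lower bound is of order $\sqrt k$ seeds, and we do not determine the exact order of the error. Moreover, we have not run experiments. Steps~2 and~3 optimize the error directly and do not use our constants, so it would be interesting to learn how small the error is on real networks.

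\end{document}
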